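# Identifiability of group invariant Gaussian mixtures and the limits of the symmetrized Wasserstein-type metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine the symmetry groups for which the Wasserstein-type metric of Dusson, Ehrlacher and Nouaime is well defined on mixtures of symmetrized Gaussian measures, that is, independent of the decomposition into atoms. We first prove that, among the compact subgroups of $O(d)$, these are exactly the groups conjugate to $O(k)\times F$ with $F$ finite and $k\le 3$. For single atoms, the answer is the same without the bound on $k$. These conditions are necessary for every elliptical family of atoms. They exclude $SO(2)$, as well as the rigid rotations of two or more particles. We then show what remains true for an arbitrary compact subgroup $G$: a finite mixture of symmetrized Gaussians whose parameters avoid a fixed algebraic hypersurface has a unique decomposition, up to the largest orthogonal group with the same orbits as $G$.

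## 1. Introduction

Probability measures that are invariant under a group of isometries are common in electronic structure theory. Many-body densities are invariant under permutations of the particles, and those of an isolated atom may in addition be invariant under rotations. Optimal transport is an attractive way to interpolate between such measures, but its cost becomes prohibitive as the dimension grows.

For Gaussian mixtures, Chen, Georgiou and Tannenbaum [6] and Delon and Desolneux [7] replaced the transport problem by a small discrete problem between the components. Dusson, Ehrlacher and Nouaime [8] extended this construction to general dictionaries of atoms. In particular, they average each atom over a compact group $G$, and compare two averaged atoms by optimally aligning the original ones. This gives a distance between measures only if the atoms can be recovered from the measure, up to the action of $G$. This property is assumed in [8, Assumptions 3.9 and 5.5], and identifiability is also a hypothesis of the recent extension [14]. It therefore determines how far the construction can go.

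For finite groups, the question reduces to the identifiability of finite mixtures, which is known for Gaussians [18] and for many elliptical families [10]. For infinite groups, an averaged atom is a continuous mixture in which both the mean and the covariance vary. Such mixtures are not identifiable in general, and positive results require conditions on the mixing measure [5, 15]. The theory of orbit recovery [2] covers all compact groups, but for a known isotropic covariance, in which case identifiability follows by deconvolution. Unknown covariances have been studied for particular groups, such as cyclic shifts [11] and rigid motions of landmarks [13]. We know of no previous classification of the admissible groups, and of no result for general compact groups with unknown covariances.

In this work, we answer the question for every compact group $G\subset O(d)$. We say that $G$ is *of type $k$* if, in some orthonormal basis, $G=O(k)\times F$ with $0\le k\le d$ and $F\subset O(d-k)$ finite. Our contributions are the following.

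1. For every elliptical dictionary, we prove that the distance between symmetrized atoms is ill defined unless $G$ is of type $k$ for some $k$. The distance between their mixtures is ill defined unless moreover $k\le3$ (Theorem 3.4).
2. For Gaussian atoms, we prove that both conditions are sufficient (Theorem 4.2). This converse fails for some other elliptical dictionaries (Remark 4.3).
3. For Gaussian atoms and every $G$, we prove that mixtures with generic means and covariances are identifiable up to the largest orthogonal group $\widehat G$ with the same orbits as $G$ (Theorem 5.1). The number of components is arbitrary, and the competing decomposition need not be generic.

The first result rests on three explicit constructions in dimension four. For the third one, we show that the growth of the moment generating function determines the maximum of the covariance form on each orbit. We then find all quadratic equations satisfied by the maximizers, using a vanishing theorem from algebraic geometry.

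Section 2 sets up the notation. Section 3 contains the obstructions, and Section 4 their converse for Gaussian atoms. Section 5 is devoted to generic mixtures, and Section 6 to examples.

## 2. Preliminaries on symmetrized atoms and mixtures

Throughout, $G$ is a closed subgroup of $O(d)$, with normalized Haar measure $H$, identity component $G^0$ and Lie algebra $\mathfrak g$. We denote by $\mathrm{Sym}_d$ the space of real symmetric $d\times d$ matrices, and by $\mathcal S_d$ the cone of positive definite ones. We write $q_\Sigma(x)=\langle\Sigma x,x\rangle$. A *parameter* is a pair $\theta=(m,\Sigma)\in\mathbb R^d\times \mathrm{Sym}_d$, and $O(d)$ acts on parameters by $g\cdot\theta=(gm,g\Sigma g^T)$.

### 2.1. Elliptical atoms and mixture distance

A *generator* is an $O(d)$-invariant probability measure $a$ on $\mathbb R^d$ with covariance $I$. Its Fourier transform has the form $\varphi(|\xi|^2)$. For $\theta\in\Theta:=\mathbb R^d\times\mathcal S_d$, the atom $a_\theta$ is the image of $a$ under $x\mapsto m+\Sigma^{1/2}x$. This covers the Gaussian, Slater and Wigner atoms of [8]. Such dictionaries are stable under Wasserstein barycenters, whereas general location-scatter families need not be [1].

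The symmetrized atom $S_G(\theta)=\int_G a_{g\cdot\theta}\,H(dg)$ has Fourier transform
$$
\xi\longmapsto\int_G e^{i\langle m,g\xi\rangle}\,\varphi\big(q_\Sigma(g\xi)\big)\,H(dg). \tag{2.1}
$$
A *decomposition* of a measure $\mu$ is a finitely supported probability measure $\Lambda=\sum_j\lambda_j\delta_{G\cdot\theta_j}$ on $\Theta/G$ such that $\mu=\sum_j\lambda_jS_G(\theta_j)$. The distances of [8] are
$$
\bar d_G(\theta,\theta')=\min_{g\in G}W_2(a_\theta,a_{g\cdot\theta'}),\qquad
\delta_G(\Lambda,\Lambda')^2=\min_{w}\sum_{j,k}w_{jk}\,\bar d_G(\theta_j,\theta'_k)^2,
$$
where $W_2$ is the quadratic Wasserstein distance and $w$ ranges over the couplings of the two weight vectors.

These are metrics on $\Theta/G$ and on the set of decompositions. Consequently, they depend only on the represented measures if and only if the following properties hold, respectively.

- **(A)** If $S_G(\theta)=S_G(\theta')$, then $\theta'\in G\cdot\theta$.
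- **(M)** No measure has two distinct decompositions.

Property (A) is [8, Assumption 5.5]. Property (M) is the conjunction of (A) and [8, Assumption 3.9] for the symmetrized dictionary.

### 2.2. Orbits and twins

Recall that the invariant polynomials of a real representation of a compact group form a finitely generated algebra and separate the orbits, see e.g. [16]. The group
$$
\widehat G=\{h\in O(d):\ hx\in Gx\ \text{ for all }x\in\mathbb R^d\}
$$
is therefore the real algebraic group of matrices preserving all $G$-invariant polynomials. It contains $G$ and has the same orbits. Since a polynomial vanishing on a set of positive measure is zero, for $h\in O(d)$ we have
$$
hx\in Gx\ \text{ on a set of positive measure}\quad\Longrightarrow\quad h\in\widehat G. \tag{2.2}
$$

We call $\theta$ *cyclic* if $m,\Sigma m,\dots,\Sigma^{d-1}m$ span $\mathbb R^d$. Almost every parameter is cyclic, and a cyclic parameter has trivial stabilizer in $O(d)$.

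The following notion does not involve the generator.

**Definition 2.1 (Twins).** Two parameters are *$G$-twins* if, for every $\xi\in\mathbb R^d$, they give the same law to the pair $(\langle m,g\xi\rangle,q_\Sigma(g\xi))$ when $g$ has law $H$. The group $G$ satisfies **(T)** if $G$-twins always lie in the same $G$-orbit.

**Lemma 2.2.**

1. *Twins in $\Theta$ have the same symmetrized atom for every generator. Conversely, two centered parameters with the same symmetrized Gaussian atom are twins.*
2. *Twins for a closed subgroup of $G$ are $G$-twins. Adding the same $G$-fixed parameter to two $G$-twins gives $G$-twins.*
3. *We have $S_G=S_{\widehat G}$, and $\theta$ and $h\cdot\theta$ are $G$-twins for all $h\in\widehat G$.*
4. *If (A) holds for some generator, then (T) holds. If (T) holds, then $G=\widehat G$.*

*Proof.* The first claim follows from (2.1). For its converse part, the centered Gaussian case of (2.1), evaluated on the ray through $\xi$, gives the Laplace transform of $q_\Sigma(g\xi)$.

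If $k$ is Haar distributed on a closed subgroup and independent of $g$, then $kg$ has law $H$. Conditioning on $g$ proves the first part of the second claim. Adding a fixed parameter translates the pair in Definition 2.1 by a vector independent of $g$, which proves the other part.

Each orbit carries a unique $G$-invariant probability measure, which must then be the $\widehat G$-invariant one. This gives the third claim.

Finally, adding $(0,tI)$ with $t$ large moves any twins into $\Theta$, so (A) implies (T). Applying (T) to $\theta$ and $h\cdot\theta$, with $\theta$ cyclic and $h\in\widehat G$, gives $h\in G$. ∎

## 3. Obstructions for general elliptical atoms

In this section, we show that (T) forces $G$ to be of type $k$. We start with the dimension four, to which the general case will be reduced.

### 3.1. Case of dimension four

**Lemma 3.1.** *Let $\Sigma,\Sigma'\in \mathrm{Sym}_{2k}$ satisfy*
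$$
\det\big(\Sigma+\mathrm{diag}(sI_k,tI_k)\big)=\det\big(\Sigma'+\mathrm{diag}(sI_k,tI_k)\big)\quad\text{for all }s,t\in\mathbb R.
$$
*Then $(0,\Sigma)$ and $(0,\Sigma')$ are twins for $O(k)\times O(k)$.*

*Proof.* We may add a multiple of $I$ and assume that both matrices are positive definite. The symmetrized law of a centered Gaussian vector $(X_1,X_2)$ with covariance $\Sigma$ is determined by the law of $(|X_1|^2,|X_2|^2)$. For $s,t>0$ and $D=\mathrm{diag}(sI_k,tI_k)$, we have
$$
\mathbb E\exp\Big(-\frac{|X_1|^2}{2s}-\frac{|X_2|^2}{2t}\Big)=\Big(\frac{\det D}{\det(\Sigma+D)}\Big)^{1/2}.
$$
We conclude by Lemma 2.2(1). ∎

It is classical that a polynomial can have inequivalent symmetric determinantal representations, see [3]. Case 1 below is an explicit instance.

**Lemma 3.2.** *Let $K\subset O(4)$ be a closed subgroup satisfying (T), such that $K^0$ fixes no nonzero vector. Then $K=O(4)$.*

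*Proof.* Since $K=\widehat K$, it suffices to prove that $K$ is transitive on the unit sphere.

Suppose that $K^0$ is not abelian. Its Lie algebra $\mathfrak k$ then contains a copy of $\mathfrak{su}(2)$, which acts on $\mathbb R^4$ either as on $\mathbb C^2$ or as $\mathfrak{so}(3)$ on $\mathbb R^3\oplus\mathbb R$. In the first case $K$ is transitive. In the second case $\mathfrak k\ne\mathfrak{so}(3)$, since there is no fixed vector. As $\mathfrak{so}(4)/\mathfrak{so}(3)$ is an irreducible $\mathfrak{so}(3)$-module, we obtain $\mathfrak k=\mathfrak{so}(4)$, and $K$ is again transitive.

It remains to exclude that $K^0$ is a torus. In that case we identify $\mathbb R^4$ with $\mathbb C^2$ so that $K^0$ is diagonal, and we write real matrices in $2\times2$ blocks. Recall that $K$ normalizes $K^0$. Up to conjugating and exchanging the complex coordinates, there are three cases.

*Case 1: $K^0=SO(2)\times SO(2)$.* The group $K$ preserves or exchanges the two coordinate planes. Hence the rank of the off-diagonal block of a symmetric matrix is constant on $K$-orbits. Moreover $O(2)\times O(2)\subset\widehat K=K$. Let
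$$
\Sigma=\begin{pmatrix}1&0&1&1\\0&-1&1&1\\1&1&1&0\\1&1&0&-1\end{pmatrix},\qquad
\Sigma'=\begin{pmatrix}1&0&\sqrt2&0\\0&-1&0&\sqrt2\\\sqrt2&0&1&0\\0&\sqrt2&0&-1\end{pmatrix}.
$$
Both determinants in Lemma 3.1 equal $(s^2-1)(t^2-1)-4st$, so these matrices define twins. Their off-diagonal blocks have ranks one and two, which contradicts (T).

*Case 2: $K^0=\{\mathrm{diag}(e^{i\alpha t},e^{i\beta t})\}$ with integers $0<\alpha<\beta$.* Every element of $K$ conjugates $\mathrm{diag}(i\alpha,i\beta)$ to itself or to its opposite. It thus preserves each coordinate plane, and either preserves both orientations or reverses both. Hence the determinant of the off-diagonal block is constant on $K$-orbits.

Since $\alpha\pm\beta\neq0$, the forms $\mathrm{Re}(z_1z_2)$ and $\mathrm{Re}(z_1\bar z_2)$ both have the law of $|z_1||z_2|\cos\tau$ on each $K^0$-orbit, with $\tau$ a uniform angle. They therefore define centered twins. Their off-diagonal blocks are $\frac12\mathrm{diag}(1,-1)$ and $\frac12 I_2$, which contradicts (T).

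*Case 3: $K^0=\{e^{it}I\}$.* For $\omega\in\mathbb C$ with $|\omega|=1$, let $\theta_\pm$ be the parameters with linear form $\mathrm{Re}\,z_1$ and quadratic forms
$$
\pm\,\mathrm{Im}(z_1^2)+2\,\mathrm{Re}(\omega z_1\bar z_2).
$$
The last term is constant on each $K^0$-orbit. Changing the sign of the uniform angle $\arg z_1$ then shows that $\theta_+$ and $\theta_-$ are twins. They are exchanged by the isometry $h_\omega(z_1,z_2)=(\bar z_1,\omega^2\bar z_2)$.

In the coordinates $z_1=x_1+ix_2$ and $\bar\omega z_2=x_3+ix_4$, the parameter $\theta_+$ has $m=e_1$ and $q_\Sigma=2(x_1x_2+x_1x_3+x_2x_4)$. It is cyclic, because
$$
\Sigma e_1=e_2+e_3,\qquad \Sigma^2e_1=2e_1+e_4,\qquad \Sigma e_4=e_2.
$$
Thus (T) forces $h_\omega\in K$ for every $\omega$. Then $K$ contains the circle formed by the matrices $h_\omega h_1=\mathrm{diag}(1,\omega^2)$, which contradicts the form of $K^0$. ∎

### 3.2. General case

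We first show that (T) is inherited by suitable restrictions.

**Lemma 3.3.** *Assume that $G$ satisfies (T). Let $W\subset\mathbb R^d$ be a subspace, let $\eta$ be a parameter on $W^\perp$, and let $K$ be the group of elements of $G$ that preserve $W$ and fix $\eta$. Then the restricted group $K|_W\subset O(W)$ satisfies (T).*

*Proof.* Let $\theta,\theta'$ be $K|_W$-twins, and set $\eta_t=\eta+(0,tI)$. Then $\theta\oplus\eta_t$ and $\theta'\oplus\eta_t$ are $K$-twins, so some $g\in G$ maps the first to the second. For $t$ large and for both matrices, $W^\perp$ is the sum of the eigenspaces with eigenvalue larger than $t/2$. Hence $g$ preserves $W^\perp$, fixes $\eta$ and maps $\theta$ to $\theta'$. ∎

**Theorem 3.4.** *Fix any generator.*

1. *If (A) holds, then $G$ is of type $k$ for some $k$.*
2. *If $G$ is not of type $k$ for any $k\le3$, then (M) fails. More precisely, some measure has two distinct decompositions with at most two atoms each.*

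*Proof.* Assume (A), so that (T) holds and $G=\widehat G$. Finite groups are of type $0$, so we assume that $G$ is infinite. For a subspace $E$, we let $O(E)$ act trivially on $E^\perp$.

Let $T$ be a maximal torus of $G^0$ and let $V$ be its space of fixed vectors. Write $P=V^\perp$ as an orthogonal sum $P_1\oplus\dots\oplus P_r$ of $T$-invariant planes. We claim that $SO(P)\subset G$. If $r=1$, this holds because $T=SO(P)$.

If $r\geq2$, let $W=P_i\oplus P_j$ with $i\neq j$. Choose a symmetric matrix on $W^\perp$ whose eigenspaces are the planes $P_l$, $l\ne i,j$, together with lines spanning $V$. Choose a vector of $V$ with a nonzero component on each of these lines. This defines a parameter $\eta$ whose stabilizer in $O(W^\perp)$ is $\prod_{l\neq i,j}O(P_l)$. The group $K$ of Lemma 3.3 contains $T$, so Lemma 3.2 gives $K|_W=O(W)$. The Lie algebra $\mathfrak k$ therefore projects onto $\mathfrak{so}(W)$, while its projection to $\mathfrak{so}(W^\perp)$ is abelian. Hence
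$$
\mathfrak{so}(W)=[\mathfrak k,\mathfrak k]\subset\mathfrak g.
$$
These subalgebras span $\mathfrak{so}(P)$, which proves the claim. It follows that $O(P)\subset\widehat G=G$.

Now consider the decomposition
$$
\mathfrak{so}(d)=\mathfrak{so}(P)\oplus(P\otimes V)\oplus\mathfrak{so}(V).
$$
The algebra $\mathfrak g$ contains the first summand and is stable under conjugation by $(-I_P)\oplus I_V$. It is thus the sum of its intersections with the three summands. The third intersection commutes with $T$, so it is zero by maximality of $T$. The second one is stable under $O(P)$, which spans $\mathrm{End}(P)$, so it equals $P\otimes U$ for a subspace $U\subset V$. For a unit vector $v\in P$ and $u,u'\in U$, we have $[v\wedge u,v\wedge u']=\pm u\wedge u'\in\mathfrak{so}(V)$. Hence $\dim U\le1$, and $\mathfrak g=\mathfrak{so}(E)$ with $E=P\oplus U$.

As before, $O(E)\subset\widehat G=G$. Since $G$ normalizes $G^0=SO(E)$, it preserves $E$. Therefore $G=O(E)\times F$ with $F$ compact of dimension zero, that is, finite. This proves the first statement.

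For the second one, it remains to treat the groups of type $k\ge4$, which contain $O(4)$. For $0<\alpha<\beta$, set
$$
\theta_{\alpha,\beta}=\big(0,\mathrm{diag}(\alpha,\alpha,\beta,\beta,1,\dots,1)\big).
$$
If $x$ is uniform on the unit sphere of $\mathbb R^4$, then $x_3^2+x_4^2$ is uniform on $[0,1]$. By (2.1), the Fourier transform of $S_{O(4)}(\theta_{\alpha,\beta})$ at $(\xi',\xi'')\in\mathbb R^4\times\mathbb R^{d-4}$ is thus
$$
\frac1{\beta-\alpha}\int_\alpha^\beta\varphi\big(s|\xi'|^2+|\xi''|^2\big)\,ds.
$$
Splitting the interval $[1,3]$ at $2$ and averaging over $G$, we obtain
$$
S_G(\theta_{1,3})=\tfrac12S_G(\theta_{1,2})+\tfrac12S_G(\theta_{2,3}). \tag{3.1}
$$
The three matrices have different traces, so the two decompositions are distinct. ∎

## 4. Case of Gaussian atoms

We now show that the conditions of Theorem 3.4 are sufficient for the Gaussian generator. Fix $0\le k\le d$, and write the density of $a_\theta$ at $(x,w)\in\mathbb R^k\times\mathbb R^{d-k}$ as
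$$
a_\theta(x,w)=\exp\Big(-\tfrac12\langle Ax,x\rangle+\langle b(w),x\rangle+\kappa(w)\Big),
$$
where $A\in\mathcal S_k$, $b$ is affine and $\kappa$ is a polynomial of degree at most two. We set $\chi_\theta(s)=\det(A+sI)$.

**Lemma 4.1.** *Let $\theta_1,\dots,\theta_n\in\Theta$, $n\ge1$, lie in distinct $O(k)$-orbits. Suppose that $\sum_j\gamma_jS_{O(k)}(\theta_j)=0$ with nonzero real coefficients. Then the $\chi_{\theta_j}$ include at least three distinct polynomials, and each $\chi_{\theta_j}$ is divisible by the square of a polynomial of degree at least two.*

*Proof.* For $s>0$, a Gaussian integration gives
$$
L_\theta(s,w):=(2\pi)^{-k/2}\int_{\mathbb R^k}e^{-s|x|^2/2}a_\theta(x,w)\,dx=\chi_\theta(s)^{-1/2}e^{R_\theta(s,w)},
$$
with
$$
R_\theta(s,w)=\kappa(w)+\frac12\sum_\alpha\frac{|\Pi_\alpha b(w)|^2}{s+\alpha}.
$$
Here $\alpha$ runs over the distinct eigenvalues of $A$, and $\Pi_\alpha$ are the spectral projections. The integral is unchanged by averaging over $O(k)$, so $\sum_j\gamma_jL_{\theta_j}=0$.

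The $O(k)$-orbit of $\theta$ is determined by $\chi_\theta$ together with $R_\theta$ modulo constants. Indeed, $\chi_\theta$ gives the eigenvalues of $A$ with their multiplicities. The residues of $R_\theta$ give the functions $|\Pi_\alpha b(w)|^2$, hence the Gram matrix of the coefficients of each affine map $\Pi_\alpha b$. This determines that map up to an isometry of the eigenspace. Finally, the limit $s\to\infty$ gives $\kappa$ up to a constant, which is fixed by normalization.

We now use a classical fact. Nonzero analytic functions with rational logarithmic derivatives are linearly independent over the rational functions, provided that none of their pairwise ratios is rational. To see this, take a shortest relation, divide it by one of its terms, and differentiate in a variable on which another term then depends. This produces a shorter nontrivial relation.

Our relation therefore splits into one relation for each class of functions $L_{\theta_j}$ with rational ratios. The exponential of a nonconstant rational function is not rational. Hence, within a class, the $R_{\theta_j}$ agree up to constants and the $\chi_{\theta_j}$ have the same roots of odd multiplicity. We can thus write $\chi_{\theta_j}=\chi_0\psi_j^2$, where the $\psi_j$ are monic polynomials of the same degree. They are pairwise distinct by the previous paragraph. The relation for this class becomes
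$$
\sum_j\frac{\gamma_j'}{\psi_j}=0,\qquad\gamma'_j\ne0.
$$
Such a relation has at least three terms. The common degree is at least two, since the functions $1/(s+\alpha)$ are linearly independent. ∎

**Theorem 4.2.** *For Gaussian atoms, (A) holds if and only if $G$ is of type $k$ for some $k$, and (M) holds if and only if $G$ is of type $k$ for some $k\le3$.*

*Proof.* Necessity is Theorem 3.4. Let $G=O(k)\times F$. Then
$$
S_G(\theta)=\frac1{|F|}\sum_{f\in F}S_{O(k)}(f\cdot\theta),\qquad \chi_{f\cdot\theta}=\chi_\theta.
$$
A failure of (M) thus gives a nontrivial relation as in Lemma 4.1, which forces $k\geq4$. A failure of (A) gives such a relation involving at most two distinct polynomials $\chi_\theta$, which is impossible. ∎

**Remark 4.3.** Sufficiency cannot hold for all generators. Let $U_0,U_1,\dots$ be independent and uniform on the unit sphere. Let $a$ be the law of $Z=\rho\sum_{n\ge0}2^{-n}U_n$ with $\rho^2=3d/4$, which is a generator. We have $Z=\rho U_0+Z'/2$, where $Z'$ has law $a$ and is independent of $U_0$. Hence $S_{O(d)}(\rho e_1,I/4)=S_{O(d)}(0,I)$, and (A) fails for $O(d)$. We do not decide sufficiency for Slater or Wigner atoms.

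## 5. Generic Gaussian mixtures for arbitrary groups

In this section, the atoms are Gaussian and $G$ is any closed subgroup of $O(d)$. By Lemma 2.2(3), parameters can at best be recovered up to $\widehat G$. We prove that this is the only ambiguity outside an algebraic hypersurface.

**Theorem 5.1.** *There is a nonzero polynomial $p$ on $\mathbb R^d\times \mathrm{Sym}_d$, depending only on $G$, with the following property. Suppose that*
$$
\sum_{j=1}^J\lambda_jS_G(\theta_j)=\sum_{k=1}^K\lambda'_kS_G(\theta'_k),
$$
*where $J,K$ are arbitrary, $(\lambda_j)$ and $(\lambda'_k)$ are probability vectors, $\theta_j,\theta_k'\in\Theta$, and $p(\theta_j)\ne0$ for all $j$. Then*
$$
\sum_{j=1}^J\lambda_j\delta_{\widehat G\cdot\theta_j}=\sum_{k=1}^K\lambda'_k\delta_{\widehat G\cdot\theta'_k}.
$$

Since $S_G=S_{\widehat G}$, we may assume that $G=\widehat G$. Finite groups are covered by Theorem 4.2. For an infinite group, let $d-c$ be the maximal dimension of an orbit in $\mathbb R^d$.

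If $c=1$, some orbit is open and closed in a sphere, so $G=O(d)$. We then take for $p$ the discriminant of the characteristic polynomial of $\Sigma$. By Lemma 4.1, each orbit $G\cdot\theta_j$ has the same weight in both decompositions, which are therefore equal.

Until the end of the proof, we thus assume that
$$
G=\widehat G\ \text{ is infinite},\qquad c\ge2.
$$

We use the following standard facts on semialgebraic sets [4].

- Sets defined by first-order formulas over the real field are semialgebraic.
- A semialgebraic set is a finite union of connected $C^1$ submanifolds. It either has an interior point or lies in the zero set of a nonzero polynomial.
- A semialgebraic function is $C^1$ outside a closed null set.
- Semialgebraic maps do not increase the dimension and satisfy the fiber dimension formula. Their finite fibers have bounded cardinality.
- A nonempty semialgebraic set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$.

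### 5.1. Growth of the moment generating function

For $\theta=(m,\Sigma)$ and $\xi\in\mathbb R^d$, let $M_\Sigma(\xi)$ be the set of maximizers of $q_\Sigma$ on the orbit $G\xi$, and set
$$
f_\Sigma(\xi)=\max_{x\in G\xi}q_\Sigma(x),\qquad \ell_\theta(\xi)=\max_{x\in M_\Sigma(\xi)}\langle m,x\rangle.
$$
These functions are semialgebraic in $(\theta,\xi)$, and they depend on $\theta$ only through its orbit.

**Lemma 5.2.** *Let $\mu=\sum_j\lambda_jS_G(\theta_j)$ be a finite sum with positive coefficients, and let $\xi\in\mathbb R^d$. Let $(f,\ell)$ be the lexicographic maximum of the pairs $(f_{\Sigma_j}(\xi),\ell_{\theta_j}(\xi))$. Then*
$$
\log\int e^{t\langle\xi,x\rangle}\,d\mu(x)=\frac{t^2}2f+t\ell+o(t)\qquad\text{as }t\to+\infty.
$$

*Proof.* It suffices to treat one atom, for which the integral equals
$$
\int_G\exp\Big(\frac{t^2}2q_\Sigma(g\xi)+t\langle m,g\xi\rangle\Big)H(dg).
$$
A point $x_t\in G\xi$ maximizing the exponent satisfies $q_\Sigma(x_t)\geq f-O(1/t)$. Its accumulation points thus lie in $M_\Sigma(\xi)$, so $\langle m,x_t\rangle\le\ell+o(1)$. This gives the upper bound.

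For the lower bound, choose $g_0$ such that $g_0\xi$ realizes both $f$ and $\ell$. On the ball of radius $t^{-2}$ around $g_0$, the exponent varies by $O(1)$. The Haar measure of this ball is at least a constant times $t^{-2\dim G}$. ∎

### 5.2. Quadratic equations satisfied by the maximizers

A maximizer $x\in M_\Sigma(\xi)$ satisfies the first-order conditions
$$
q_{[A,\Sigma]}(x)=-2\langle Ax,\Sigma x\rangle=0\qquad\text{for all }A\in\mathfrak g. \tag{5.1}
$$
The main step of the proof is to show that, in general, the maximizers satisfy no other homogeneous quadratic equation.

**Proposition 5.3.** *There is a proper $G$-invariant real algebraic subset $\mathcal E\subset \mathrm{Sym}_d$ such that every $\Sigma\notin\mathcal E$ has the following properties.*

- **(R1)** *The eigenvalues of $\Sigma$ are simple.*
- **(R2)** *The set $M_\Sigma(\xi)$ is finite for almost every $\xi$.*
- **(R3)** *If $B\in \mathrm{Sym}_d$ and $q_B$ has a zero in $M_\Sigma(\xi)$ for every $\xi$ in a nonempty open set, then $B\in[\mathfrak g,\Sigma]$.*

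The proof follows the standard Koszul method for studying linear sections of projective varieties [12, Appendix B]. It uses resolution of singularities [12, Theorem 4.1.3] and two vanishing results for a smooth irreducible complex projective variety $X$ of dimension $n$.

- **(V1)** If $L$ is a nef and big line bundle, then $H^i(X,L^{-j})=0$ for $i<n$ and $j\geq1$. This is the Kawamata–Viehweg theorem [12, Theorem 4.3.1].
- **(V2)** If $X$ is unirational, then $H^1(X,\mathcal O_X)=0$, see [17].

*Proof.* The three properties are $G$-invariant. It thus suffices to prove them outside some proper algebraic subset, and to take for $\mathcal E$ the Zariski closure of the set where one of them fails. For (R1), we remove the zero set of the discriminant.

We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$, and define
$$
N_x=\{y\in\mathbb C^d:\ \langle Ax,y\rangle=0\ \text{ for all }A\in\mathfrak g\}.
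$$
By antisymmetry, $x\in N_x$, and $y\in N_x$ is equivalent to $x\in N_y$. The set $V^\circ\subset\mathbb C^d\setminus\{0\}$ where $N_x$ has the minimal dimension $c$ is Zariski open and dense. The variety
$$
Y=\{(x,y):\ x\in V^\circ,\ y\in N_x\}
$$
is an algebraic vector bundle of rank $c$ over $V^\circ$. In particular, it is smooth, irreducible and rational. Its image $\mathbb PY\subset\mathbb P^{2d-1}$ is smooth and locally closed, of dimension
$$
n=d+c-1>d.
$$
Let $\nu:X\to\overline{\mathbb PY}$ be a projective resolution that is an isomorphism over $\mathbb PY$, and let $L=\nu^*\mathcal O(1)$. Then $L$ is nef and big, and $X$ is unirational. The coordinates of $x$ and $y$ are sections of $L$ without a common zero.

*Step 1: every section of $L$ is a linear form in $(x,y)$.* A section defines a holomorphic function $F$ on $Y$. By compactness of $X$, it satisfies $|F(x,y)|\le C(|x|+|y|)$. Liouville's theorem on each space $N_x$ gives
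$$
F(x,y)=F(x,0)+F_1(x,y),
$$
where $F_1$ is linear in $y$. Rescaling $y$ shows that $|F_1(x,y)|\le C|y|$.

The functions $x\mapsto F(x,0)$ and $y\mapsto F_1(y,y)$ are holomorphic on $V^\circ$ and bounded by a multiple of the norm. By the theorems of Riemann and Liouville, they are linear forms.

Now fix $y\in V^\circ$. The function $x\mapsto F_1(x,y)$ is bounded and holomorphic on $N_y\cap V^\circ$, a Zariski open subset of the vector space $N_y$ which contains $y$. It is therefore constant, equal to $F_1(y,y)$. Thus $F$ agrees with a linear form on a nonempty Zariski open subset of $Y$, hence everywhere.

*Step 2: the zero set of $y-\Sigma x$.* For a complex symmetric matrix $\Sigma$, view $y-\Sigma x$ as a section of $L^{\oplus d}$, with zero scheme $Z_\Sigma\subset X$. At a zero we have $x\ne0$, so the map $\Sigma\mapsto\Sigma x$ is onto $\mathbb C^d$. The section is therefore transverse to zero when the point of $X$ and $\Sigma$ vary together. By generic smoothness, it is transverse to zero on $X$ for all $\Sigma$ outside a proper complex algebraic subset. The real points of this subset form a proper real algebraic subset of $\mathrm{Sym}_d$, and we fix a real $\Sigma$ outside it.

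The scheme $Z_\Sigma$ is nonempty by (5.1), and it is smooth of pure dimension $c-1$. Its ideal sheaf $\mathcal I$ has the Koszul resolution
$$
0\to\mathcal K_d\to\dots\to\mathcal K_1\to\mathcal I\to0,\qquad \mathcal K_i=(L^{-i})^{\oplus\binom di}.
$$
Since $d<n$, (V1) gives $H^i(X,\mathcal K_i)=0$ for $1\le i\le d$. Splitting the resolution into short exact sequences, we obtain $H^1(X,\mathcal I)=0$. Hence every regular function on $Z_\Sigma$ is constant. So $Z_\Sigma$ is connected and, being smooth, irreducible.

Similarly, $H^{i-1}(X,\mathcal K_i\otimes L^2)=0$ for $2\le i\le d$, by (V2) for $i=2$ and by (V1) for $i\ge3$. It follows that the map
$$
H^0(X,L)^{\oplus d}\longrightarrow H^0(X,\mathcal I\otimes L^2),\qquad \sigma\longmapsto\langle y-\Sigma x,\sigma\rangle \tag{5.2}
$$
is onto.

*Step 3: conclusion.* Let $C_\Sigma=\{x\in V^\circ:\Sigma x\in N_x\}$. The map $x\mapsto[x:\Sigma x]$ identifies $C_\Sigma/\mathbb C^*$ with a nonempty open subset of $Z_\Sigma$. So $C_\Sigma$ is irreducible of dimension $c$, and its real points form a set of dimension at most $c$. By (5.1), it contains $M_\Sigma(\xi)$ for every real $\xi\in V^\circ$.

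The semialgebraic set
$$
\Gamma=\{(\xi,x):\ x\in C_\Sigma\cap\mathbb R^d,\ \xi\in Gx\}
$$
has dimension at most $c+(d-c)=d$. Its fiber over almost every $\xi$ is therefore finite, which proves (R2).

Let $B$ be as in (R3). If $q_B$ did not vanish identically on $C_\Sigma$, the part of $\Gamma$ where $q_B(x)=0$ would have dimension at most $d-1$. Its projection to the variable $\xi$ could then not contain an open set. So $q_B$ vanishes on $C_\Sigma$, hence on $Z_\Sigma$. By (5.2) and Step 1, there are complex matrices $P,Q$ such that
$$
q_B(x)=\langle y-\Sigma x,\ Px+Qy\rangle\qquad\text{on }Y.
$$

We separate the terms according to their degree in $y$. The degree two term gives $\langle y,Qy\rangle=0$. Since we may take $y=x$, the matrix $Q$ is antisymmetric. The terms of degree one and zero then give
$$
\langle y,(P+Q\Sigma)x\rangle=0,\qquad q_B(x)=-\langle\Sigma x,(P+Q\Sigma)x\rangle.
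$$
At real points of $Y$, these identities also hold with $A=\mathrm{Re}(P+Q\Sigma)$ in place of $P+Q\Sigma$.

If $u$ is a real invariant polynomial, then $\nabla u(x)\in N_x$. So $\langle\nabla u(x),Ax\rangle=0$ on $V^\circ\cap\mathbb R^d$, and by density on $\mathbb R^d$. The flow $e^{tA}$ thus preserves every invariant polynomial, which means that $e^{tA}\in\widehat G=G$. Therefore $A\in\mathfrak g$, and the second identity reads $B=\frac12[A,\Sigma]$. ∎

### 5.3. Recovery of the parameters

We first show that $f_\Sigma$ generically leaves only countably many possibilities for the orbit of $\Sigma$. We write $\Sigma'\sim\Sigma$ if $f_{\Sigma'}=f_\Sigma$ on some nonempty open set. A *rational ball* is an open ball with rational center and radius.

**Lemma 5.4.** *For almost every $\Sigma\in \mathrm{Sym}_d$, the set $\{\Sigma':\Sigma'\sim\Sigma\}$ is disjoint from $\mathcal E$ and is a countable union of $G$-orbits.*

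*Proof.* Let $\pi$ be a polynomial map on $\mathrm{Sym}_d$ whose fibers are the $G$-orbits, and let $r=\dim \mathrm{Sym}_d-\dim G$. By (R1), matrices outside $\mathcal E$ have finite stabilizers, so $\pi(\mathrm{Sym}_d\setminus\mathcal E)$ has dimension $r$. The set $\pi(\mathcal E)$ is disjoint from it and contained in its closure. Hence
$$
\dim\pi(\mathcal E)<r. \tag{5.3}
$$
We also note that, if $t\mapsto\Sigma_t$ and $t\mapsto f_{\Sigma_t}(\xi)$ are differentiable at $0$, then
$$
\frac{d}{dt}f_{\Sigma_t}(\xi)\Big|_{t=0}=q_{\dot\Sigma_0}(x)\qquad\text{for all }x\in M_{\Sigma_0}(\xi). \tag{5.4}
$$
Indeed, $f_{\Sigma_t}(\xi)-q_{\Sigma_t}(x)$ is nonnegative and vanishes at $t=0$.

For a rational ball $U$, let $\mathcal B_U$ be the semialgebraic set of matrices $\Sigma$ such that $f_\Sigma=f_{\Sigma'}$ on $U$ for some $\Sigma'\in\mathcal E$. Suppose that $\mathcal B_U$ is not a null set. We can then choose an interior point $\Sigma\notin\mathcal E$ such that each function $\Sigma'\mapsto f_{\Sigma'}(\xi)$, $\xi\in U\cap\mathbb Q^d$, is $C^1$ in some neighborhood of $\Sigma$.

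Let $B$ lie in the kernel of the differentials at $\Sigma$ of all these functions. By (5.4), $q_B$ vanishes on $M_\Sigma(\xi)$ for every rational $\xi\in U$. Since limits of maximizers are maximizers, $q_B$ has a zero in $M_\Sigma(\xi)$ for every $\xi\in U$. Thus $B\in[\mathfrak g,\Sigma]$ by (R3), and the common kernel has codimension at least $r$.

There are consequently $\xi_1,\dots,\xi_r\in U$ such that
$$
\Phi:\Sigma'\longmapsto\big(f_{\Sigma'}(\xi_1),\dots,f_{\Sigma'}(\xi_r)\big)
$$
is a submersion at $\Sigma$. So $\Phi(\mathcal B_U)$ has dimension $r$. However, $\Phi(\mathcal B_U)\subset\Phi(\mathcal E)$, and $\Phi$ factors semialgebraically through $\pi$. This contradicts (5.3), so each $\mathcal B_U$ is a null set.

Now let $\Sigma$ lie in no $\mathcal B_U$. For each $U$, the set $\{\Sigma':f_{\Sigma'}=f_\Sigma\text{ on }U\}$ avoids $\mathcal E$, and it is a finite union of connected $C^1$ submanifolds. By (5.4) and (R3), their tangent spaces at a point $\Sigma'$ lie in $[\mathfrak g,\Sigma']$, on which the differential of $\pi$ vanishes. Each of these submanifolds thus lies in a single orbit. ∎

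The second term of the expansion in Lemma 5.2 removes the remaining ambiguity.

**Proposition 5.5.** *There is a nonzero polynomial $p$ with the following property. Let $\theta=(m,\Sigma)$ and $\theta'=(m',\Sigma')$ be parameters with $p(\theta)\ne0$. If $f_\Sigma=f_{\Sigma'}$ and $\ell_\theta=\ell_{\theta'}$ on a common nonempty open set, then $\theta'\in G\cdot\theta$.*

*Proof.* The set of $\theta$ for which the implication fails is semialgebraic, so it suffices to show that it is a null set. By Fubini's theorem, we may fix $\Sigma$ as in Lemma 5.4 and prove the implication for almost every $m$. We may also assume that $\Sigma'$ belongs to a fixed countable set of orbit representatives. Both $\Sigma$ and $\Sigma'$ lie outside $\mathcal E$.

*Step 1: the maximizers are linearly related.* By (R2) and the uniform bound on finite fibers, there are finitely many semialgebraic maps $x_i$ such that $M_\Sigma(\xi)=\{x_i(\xi)\}_i$ on a dense open set. We choose maps $x'_j$ in the same way for each representative $\Sigma'$.

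If the hypothesis holds for $(m,\Sigma)$ and $(m',\Sigma')$, then there are a rational ball $U$ and maps $x=x_i$, $x'=x'_j$ such that, for all $\xi\in U$,
$$
x(\xi)\in M_\Sigma(\xi),\qquad x'(\xi)\in M_{\Sigma'}(\xi),\qquad q_\Sigma(x(\xi))=q_{\Sigma'}(x'(\xi)), \tag{5.5}
$$
and
$$
\langle m,x(\xi)\rangle=\langle m',x'(\xi)\rangle. \tag{5.6}
$$
There are countably many choices of $(\Sigma',U,i,j)$. For each of them, the vectors $m$ for which (5.6) holds on $U$ for some $m'$ form a linear subspace. We discard the union of those subspaces that are proper, which is a null set.

For a remaining $m$, the subspace associated with (5.6) is all of $\mathbb R^d$. Applying this to the vectors of a basis, we obtain a matrix $R$ such that
$$
x(\xi)=Rx'(\xi)\qquad\text{for all }\xi\in U.
$$

*Step 2: $R$ is orthogonal and maps $\theta'$ to $\theta$.* By (5.1) and (R3), for $B\in \mathrm{Sym}_d$ we have
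$$
q_B\circ x=0\text{ on }U\iff B\in[\mathfrak g,\Sigma],\qquad q_B\circ x'=0\text{ on }U\iff B\in[\mathfrak g,\Sigma']. \tag{5.7}
$$
For the trace inner product, the space $[\mathfrak g,\Sigma]$ is orthogonal to $I$ and to $\Sigma$, and similarly for $\Sigma'$. Taking $B=vv^T$ in (5.7) therefore shows that no nonzero linear form vanishes on $x(U)$ or on $x'(U)$. Hence $R$ is invertible, and $m'=R^Tm$ by (5.6).

Since $|x(\xi)|=|x'(\xi)|=|\xi|$, (5.7) shows that $R^TR-I$ and $(RR^T)^{-1}-I$ are traceless. The singular values of $R$ thus satisfy $\sum_i(\sigma_i^2+\sigma_i^{-2})=2d$, which forces $R\in O(d)$.

Let $B=R^T\Sigma R-\Sigma'$. By (5.5) and (5.7), we have $B\in[\mathfrak g,\Sigma']$ and $RBR^T\in[\mathfrak g,\Sigma]$. So $B$ is orthogonal to both $\Sigma'$ and $R^T\Sigma R$, hence to itself. Therefore $B=0$ and $\theta=R\cdot\theta'$.

*Step 3: $R$ belongs to $G$.* From (5.7) and Step 2, we obtain $[R^T\mathfrak gR,\Sigma']=[\mathfrak g,\Sigma']$. By (R1), the map $A\mapsto[A,\Sigma']$ is injective on antisymmetric matrices. Thus $R^T\mathfrak gR=\mathfrak g$, and $R$ normalizes $G^0$.

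The closed set $\Omega=\{z\in\mathbb R^d:Rz\in Gz\}$ is then $G^0$-invariant, and it contains $x'(U)$. Since $G/G^0$ is finite and $U\subset Gx'(U)$, finitely many sets $g\Omega$ cover $U$. So $\Omega$ has positive measure, and $R\in\widehat G=G$ by (2.2). ∎

*Proof of Theorem 5.1.* Let $p$ be given by Proposition 5.5, and suppose that the two decompositions differ. After subtracting their common part, we obtain an equality between two nonempty sums with positive coefficients. No orbit appears on both sides, and $p(\theta_j)\ne0$ for all terms on the left.

By Lemma 5.2, for each $\xi$ there are indices $j,k$ among the remaining terms such that
$$
f_{\Sigma_j}(\xi)=f_{\Sigma'_k}(\xi),\qquad \ell_{\theta_j}(\xi)=\ell_{\theta'_k}(\xi).
$$
These conditions define finitely many semialgebraic sets covering $\mathbb R^d$, so one of them has an interior point. Proposition 5.5 then gives $\theta'_k\in G\cdot\theta_j$, a contradiction. ∎

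### 5.4. Consequences for the mixture distance

We return to an arbitrary closed subgroup $G$. We call a mixture of symmetrized Gaussians *generic* if it has a decomposition with $p(\theta_j)\neq0$ for all $j$. The last statement below shows that removing the exceptional parameters makes the distance well defined, but does not make it stable.

**Corollary 5.6.** *Let the atoms be Gaussian.*

1. *The formula $\delta_{\widehat G}$ defines a metric on the set of generic mixtures.*
2. *If $G\ne\widehat G$, then $S_G(\theta)$ has several $G$-decompositions for almost every $\theta\in\Theta$.*
3. *Suppose that $\widehat G$ is not of type $k$ for any $k\le3$. Then there are generic mixtures $\mu_n,\mu'_n$, with at most two atoms each and with parameters in a fixed compact subset of $\Theta$, such that*
$$
W_2(\mu_n,\mu_n')\to0,\qquad \inf_n\delta_{\widehat G}(\mu_n,\mu'_n)>0.
$$

*Proof.* The first statement follows from Theorem 5.1. For the second one, take $\theta$ cyclic and $h\in\widehat G\setminus G$, and apply Lemma 2.2(3).

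For the third one, Theorem 3.4 provides a measure $\mu$ with distinct $\widehat G$-decompositions $\Lambda,\Lambda'$ having at most two atoms each. Approximating their parameters by parameters outside $\{p=0\}$ gives generic mixtures $\mu_n,\mu_n'$. By convexity of $W_2^2$, both sequences converge to $\mu$ in $W_2$. On the other hand, $\delta_{\widehat G}(\mu_n,\mu_n')\to\delta_{\widehat G}(\Lambda,\Lambda')>0$, and we discard finitely many terms. ∎

## 6. Examples

### 6.1. Rotation groups

Let $G=SO(2)$ act on $\mathbb R^2$, as in [8, Section 5.4.4], and take
$$
m=e_1,\qquad\Sigma_\pm=\begin{pmatrix}2&\pm1\\\pm1&2\end{pmatrix}.
$$
These two parameters are exchanged by a reflection, but by no rotation. For every generator, including the Slater one, they define the same symmetrized atom although $\bar d_G$ is positive. This example of [8] therefore does not satisfy [8, Assumption 5.5].

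For Gaussian atoms and $d=2,3$, Theorem 4.2 shows that minimizing over $O(d)$ instead of $SO(d)$ repairs the distance for all mixtures, without changing the measures. For $d\geq4$, this repairs the distance between atoms. By (3.1), it does not repair the distance between all mixtures.

### 6.2. Rigid rotations of several particles

Let $SO(3)$ or $O(3)$ act simultaneously on $n\ge2$ particles in $\mathbb R^3$, possibly together with the permutations of the particles. The identity component fixes no nonzero vector of $\mathbb R^{3n}$ and is not transitive on the sphere. The group is thus not of type $k$ for any $k$, and (A) fails for every elliptical dictionary on $\mathbb R^{3n}$. The same holds for $\widehat G$, which has the same orbits. For Gaussian atoms, the distance $\delta_{\widehat G}$ is well defined on generic mixtures, with the instability described in Corollary 5.6(3).

### 6.3. Continuous families of decompositions

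The ambiguity can involve a number of parameters of order $d^2$, even when $G=\widehat G$. The following count is similar to the one used by Gordon and Wilson [9] to construct isospectral families.

Let $d=4j$, and let $G=O(2j)\times O(2j)$ act on $\mathbb R^d=\mathbb C^j\times\mathbb C^j$. The positive Hermitian matrices form a subset of $\mathcal S_d$ of dimension $4j^2$. For such a matrix, the determinant in Lemma 3.1 is the square of the corresponding complex determinant, which has $j^2+2j$ nonconstant real coefficients. Hence there is a semialgebraic family of pairwise twins of dimension at least $3j^2-2j$.

The Hermitian matrices in a given $G$-orbit are the fixed points of conjugation by $iI\in G$. They form finitely many submanifolds with tangent spaces $[\mathfrak u(j)\oplus\mathfrak u(j),\Sigma]$. These have dimension at most $2j^2-1$, since $[iI,\Sigma]=0$. Therefore, for every generator, a single symmetrized atom is represented by a family of distinct orbits of dimension at least
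$$
(3j^2-2j)-(2j^2-1)=\Big(\frac d4-1\Big)^2.
$$
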